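# Phantom Local Minimizers of the Perturbed Pessimistic Bilevel Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessimistic bilevel problems are commonly regularized by allowing the follower to be ε-optimal. We ask how many local minimal points of the regularized problem are *phantoms*: they persist for all small ε > 0, but are not locally minimal for the original problem.

We count interior local minimal points in a linear model with generic data, where the leader sets $n$ quotas and the follower meets them with $p$ bounded activities. For all small ε these points form one fixed finite set. If the leader's cost coefficients have independent, uniformly random signs, the expected size of this set is an explicit function of $n$ and $p$, the same for every follower. For fixed $n$ and $p\to\infty$, with probability tending to one, the share of phantoms is at least $(3n+1)/(4n+4)-o(1)$.

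For Gaussian followers with $p\ge 2n$, the expected number of genuine local minimal points, divided by the expected total, is $n^{-2}$ up to logarithmic factors.

**Keywords:** Pessimistic bilevel programming, ε-optimal follower, local minimal points, hyperplane arrangements, average-case analysis

## 1 Introduction

In a bilevel problem a leader chooses $x\in X\subseteq\mathbb R^n$, after which a follower minimizes $f(x,\cdot)$ over $M(x)\subseteq\mathbb R^p$. Let $\varphi(x)$ be the follower's optimal value and $F$ the leader's objective. For $\varepsilon\ge0$ put
$$S_\varepsilon(x)\triangleq\{y\in M(x)\mid f(x,y)\le\varphi(x)+\varepsilon\},\qquad \psi_\varepsilon(x)\triangleq\max_{y\in S_\varepsilon(x)}F(x,y),$$
and consider
$$\underset{x}{\text{minimize}}\ \ \psi_\varepsilon(x)\quad\text{s.t.}\quad x\in X.\tag{PBP$_\varepsilon$}$$
For $\varepsilon=0$ we drop the index and obtain the pessimistic bilevel problem (PBP).

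The perturbation appears in [10, 14] and underlies the approach of Lampariello, Sagratella and Stein [9]. They show that, as $\varepsilon\searrow0$, global minimal points of (PBP$_\varepsilon$) accumulate only at minimal points of the closure of $\psi$. They then rewrite (PBP$_\varepsilon$) as a standard pessimistic problem, a two follower game, and a program with complementarity constraints. Since solvers often return local solutions, they also give conditions under which a local minimal point can be carried back through each rewriting.

This chain of local results ends at (PBP$_\varepsilon$). Our question concerns the remaining link:

*For arbitrarily small ε, what share of the local minimal points of* (PBP$_\varepsilon$) *are local minimal points of* (PBP)?

Earlier work on related matters is qualitative. Dempe and Dutta [6] show that multipliers can create artificial local solutions. Those disappear if local optimality is required for every choice of the auxiliary variables, whereas the ones studied here pass that test. For a Scholtes relaxation of (PBP), limits of local minimal points are locally minimal if, besides semicontinuity assumptions, their neighborhoods of optimality do not shrink [2, Theorem 3.3]. The recent convergence theorem of Parra and Salas [12] concerns approximate global solutions. In [15, Theorem 4.1], an instance is constructed on which a penalty-type iteration converges to a nonstationary point. We know of no earlier count of the local solutions created by the perturbation.

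Section 2 introduces our assumptions and a linear *quota model*. In section 3 we see that a point may be a strict local minimal point of (PBP$_\varepsilon$) for all small $\varepsilon$ although it is the unique global *maximal* point of $\psi$. Section 4 describes all interior local minimal points of the generic quota model, with and without a small perturbation, through a hyperplane arrangement.

Section 5 contains the main results. With random signs in the leader's objective, the expected number of these points for (PBP$_\varepsilon$) does not depend on the follower's data. For fixed $n$ and $p\to\infty$, asymptotically at least half of them are phantoms, and exactly half if $n=1$. In section 6 we determine the order of the genuine share for Gaussian followers, as a ratio of expectations. Section 7 has some final remarks, and the appendix contains the proof of the Gaussian result.

We write $[p]=\{1,\dots,p\}$ and $t^+=\max\{t,0\}$, and we set $\binom{m-1}{n}=0$ for $m\le n$.

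## 2 Blanket assumptions and the quota model

We work in the linear class treated by mixed-integer programming in [9, subsection 5.3]:

(i) $X$ is nonempty, compact and convex;

(ii) $F(x,y)=F_1(x)+d^Ty$ with $F_1$ convex on $\mathbb R^n$, and $f(x,y)=c^Ty$;

(iii) $M(x)=\{y\mid Ay\le b(x)\}$, with $b$ affine, is nonempty and bounded for $x\in X$.

Then $\varphi$ is convex and piecewise affine on $X$. Our counting results concern the *quota model*
$$M(x)=\{y\in[0,1]^p\mid Gy=x\},\qquad X=G[0,1]^p,\qquad F(x,y)=d^Ty,\tag{1}$$
where $G\in\mathbb R^{n\times p}$ has columns $g_1,\dots,g_p$ and $p>n$. As in the regulator problem of [9, section 7], the follower has box constraints and shared linear constraints. Here, however, the shared constraints are equations and the leader sets their right-hand sides. We count local minimal points in $\operatorname{int}X$, that is, where $M(x)$ meets the open cube.

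The reduced cost of activity $i$ at the price vector $\lambda\in\mathbb R^n$ is
$$\ell_i(\lambda)\triangleq c_i-g_i^T\lambda,$$
and $H_i$ denotes its zero set. The follower is in *general position* if any $n$ of the $g_i$ are linearly independent and no $n+1$ of the $H_i$ have a common point. Put $w_i\triangleq|d_i|$. The data are *generic* if the follower is in general position, $w>0$, and

**(G)** whenever $\delta>0$ and $|\ell_i(\lambda)|=\delta w_i$ for $n+1$ indices $i$, every other index $k$ satisfies $|\ell_k(\lambda)|\notin\{0,\delta w_k\}$.

For a follower in general position, (G) holds for almost every $w$. Indeed, a violation makes an $(n+2)\times(n+2)$ determinant with columns $(g_i,c_i,t_i)$ vanish, where $t_i=\pm w_i$ except that one $t_i$ may be zero. This determinant is a nonzero linear form in $w$.

For $R\subseteq[p]$, the *cells* of the arrangement $\mathcal A(R)$ are the components of $\mathbb R^n\setminus\bigcup_{i\in R}H_i$. Unless stated otherwise, $R=[p]$. We use two classical facts about general position [3]. First, $\mathcal A(R)$ has $\binom{|R|-1}{n}$ bounded cells. Second, a further hyperplane $H_i$ meets $\sum_{k<n}\binom{|R|}{k}\le p^{n-1}$ of its cells.

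## 3 Local minimal points under a vanishing perturbation

By linear programming duality, for $x\in X$ and $\varepsilon\ge0$,
$$\psi_\varepsilon(x)=\min_{\nu\in V}\{\chi_\nu(x)+\xi_\nu\varepsilon\},\tag{2}$$
with a finite set $V$ and convex continuous functions $\chi_\nu$ that do not depend on $\varepsilon$. One may take for $V$ the vertices $\nu=(\mu,\xi)$ of $\{(\mu,\xi)\ge0\mid A^T\mu+\xi c=d\}$, with $\chi_\nu(x)=F_1(x)+\mu^Tb(x)+\xi\varphi(x)$. Such dualizations are known, see [1, 13].

Fix any representation (2). Let $V(x,\varepsilon)$ be the set of *active* indices, at which the minimum is attained.

**Proposition 3.1** *The following assertions hold:*

*(i) $\hat x$ is a local minimal point of* (PBP$_\varepsilon$) *if and only if it minimizes $\chi_\nu$ on $X$ for every $\nu\in V(\hat x,\varepsilon)$;*

*(ii) for each $\hat x\in X$ and all sufficiently small $\varepsilon>0$, the set $V(\hat x,\varepsilon)$ consists of those $\nu\in V(\hat x,0)$ with least $\xi_\nu$.*

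**Proof.** (i) An active function in (2) majorizes $\psi_\varepsilon$ and agrees with it at $\hat x$. So if $\hat x$ is locally minimal for $\psi_\varepsilon$, it is locally, hence globally, minimal for $\chi_\nu$. The converse holds because inactive indices remain inactive near $\hat x$. Assertion (ii) follows from the finiteness of $V$. □

We call $\hat x$ a *trap* if it is a local minimal point of (PBP$_\varepsilon$) for all sufficiently small $\varepsilon>0$. By Proposition 3.1, every local minimal point of (PBP) is a trap. We call these traps *genuine* and all others *phantoms*.

**Example 3.2** In (1) let $n=1$, $G=(1,1,1,1)$, $c=(1,2,3,4)$ and $d=(-1,d_2,d_3,1)$, with $d_2>-\frac13$ and $d_3<\frac13$. The follower fills the activities in order, so $\psi$ has slope $d_i$ on $[i-1,i]$. On $M(x)$ we have
$$d^Ty=\tfrac23\left(c^Ty-\tfrac52x\right)+\left(d_2+\tfrac13\right)y_2+\left(d_3-\tfrac13\right)y_3.$$
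For $|x-2|\le\varepsilon\le1$ there is $y\in M(x)$ with $y_2=1$, $y_3=0$ and $c^Ty=\varphi(x)+\varepsilon$. For such $x$ it follows that
$$\psi_\varepsilon(x)=d_2-1+\tfrac23\varepsilon+\tfrac13|x-2|.$$
Thus $x=2$ is a strict local minimal point for every $\varepsilon\in(0,1]$.

If $(d_2,d_3)=(2,-2)$, this point is the unique global maximal point of $\psi$. If $(d_2,d_3)=(\frac14,\frac14)$, then $\psi$ is convex and $\psi'(2)=\frac14$. Yet no continuous path on which $\psi_\varepsilon$ is nonincreasing leads from $x=2$ to the solution $x=1$. □

**Remark 3.3** By [9, Propositions 4.2(i), 5.2(i) and 5.5(i)], a phantom yields local minimal points of all three reformulations in [9], for *every* feasible choice of responses and multipliers. The tests given there therefore cannot detect it. □

## 4 Where the traps are

From now on we consider (1) with generic data. For a cell $D$, let $\sigma_i\in\{\pm1\}$ be the sign of $\ell_i$ on $D$. Define $z_D\in\{0,1\}^p$ by $(z_D)_i=1$ if and only if $\sigma_i=-1$, and put $x_D\triangleq Gz_D$.

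We call $i$ *harmful on $D$* if $\sigma_id_i>0$. This means that moving $y_i$ away from $(z_D)_i$ hurts the leader.

**Lemma 4.1** *The following assertions hold:*

*(i) $S(x)=\{y(x)\}$ for a continuous function $y$ on $X$;*

*(ii) $y(x_D)=z_D$, so distinct cells give distinct points $x_D$; for $\lambda\in D$, the point $x_D$ is the only minimal point of $\varphi(x)-\lambda^Tx$ on $X$;*

*(iii) $x_D\in\operatorname{int}X$ if and only if $D$ is bounded.*

**Proof.** On $M(x)$ we have $c^Ty-\lambda^Tx=\sum_i\ell_i(\lambda)y_i$. For $\lambda\in D$, the only minimal point of this sum on the cube is $z_D$. This gives (ii).

For a dual solution $\lambda$ of the follower's problem, every $y\in S(x)$ minimizes the sum on the cube. This fixes all but at most $n$ coordinates, and $Gy=x$ fixes the others. Since $S$ has a compact graph, (i) follows.

Finally, $x_D$ maximizes $\pi^Tx$ on $X$ if and only if $\sigma_ig_i^T\pi\le0$ for all $i$, that is, if and only if $\pi$ is a recession direction of $D$. This gives (iii). □

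Let $K\subseteq[p]$ have $n+1$ elements. The only bounded cell of $\mathcal A(K)$ is a simplex $\Delta_K$. With the signs $\sigma_i$ of the $\ell_i$ on $\Delta_K$, barycentric coordinates give numbers $\beta_i>0$ such that
$$\sum_{i\in K}\beta_i\sigma_i\ell_i\equiv1.\tag{3}$$
Hence there is exactly one pair $(\lambda_K,\delta_K)$ with
$$\lambda_K\in\Delta_K,\qquad |\ell_i(\lambda_K)|=\delta_Kw_i\quad(i\in K),$$
and $1/\delta_K=\sum_{i\in K}\beta_iw_i$. The point $\lambda_K$ is a weighted incenter of $\Delta_K$, and by (G) it lies on no $H_i$. Put
$$J(K)\triangleq\{i\in[p]\mid |\ell_i(\lambda_K)|<\delta_Kw_i\}.$$
None of these objects depends on the signs of the $d_i$.

**Lemma 4.2** *Let $D$ be a cell of $\mathcal A(R)$ with signs $\sigma_i$, let $t_i\in\{\pm w_i\}$, and consider*
$$\underset{\lambda,\delta}{\text{maximize}}\ \ \delta\quad\text{s.t.}\quad\sigma_i\ell_i(\lambda)\ge\delta t_i,\quad i\in R.\tag{4}$$
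*Let $(\lambda,\delta)$ be feasible, with $\lambda\in D$, $\delta>0$, and an active set $K$ of at least $n+1$ elements. Then $|K|=n+1$ and $t_i=w_i$ on $K$. The point is optimal if and only if it equals $(\lambda_K,\delta_K)$, and it is then the only optimal point.*

**Proof.** The first claims follow from (G) and $\sigma_i\ell_i(\lambda)>0$. If the point is optimal, its multipliers give a nontrivial nonnegative linear dependence among the $\sigma_ig_i$, $i\in K$. By general position all coefficients are positive. So the cell of $\mathcal A(K)$ containing $\lambda$ is bounded, and $(\lambda,\delta)=(\lambda_K,\delta_K)$.

Conversely, let $\lambda=\lambda_K$. Add the constraints in $K$ with the weights from (3). Every feasible $(\lambda',\delta')$ then has $\delta'\le\delta_K$. Equality forces all these constraints to be active, so that $\lambda'=\lambda_K$. □

We call $K$ *trapping* if, on the cell containing $\lambda_K$, all indices in $K$ are harmful and no index in $J(K)$ is.

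**Theorem 4.3** *For the quota model with generic data there is $\bar\varepsilon>0$ such that:*

*(i) for $0<\varepsilon<\bar\varepsilon$, the interior local minimal points of* (PBP$_\varepsilon$) *are exactly the points $x_D$ such that $D$ contains $\lambda_K$ for a trapping set $K$. They are strict, and distinct trapping sets give distinct points;*

*(ii) the interior local minimal points of* (PBP) *are exactly the points $x_D$ such that $D$ is bounded and all indices defining facets of $D$ are harmful on $D$.*

**Proof.** Duality gives $\psi_\varepsilon(x)=\min_{\pi\in\mathbb R^n,\,\xi\ge0}\{\chi_{\pi,\xi}(x)+\xi\varepsilon\}$, where
$$\chi_{\pi,\xi}(x)=\pi^Tx+\xi\varphi(x)+\sum_ir_i^+,\qquad r_i=d_i-\xi c_i-g_i^T\pi.$$
The hyperplanes $r_i=0$ divide the half-space $\xi\ge0$ into pointed polyhedra, on each of which the minimand is affine in $(\pi,\xi)$. Thus (2) holds with the set $V$ of their vertices.

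A vertex with $\xi=0$ satisfies $n$ equations $g_i^T\pi=d_i$. Hence $\pi\ne0$, and $\chi_{\pi,0}$ has no interior minimal point. For a vertex with $\xi>0$, put
$$(\lambda,\delta)=(-\pi/\xi,\,1/\xi),\qquad\text{so that}\qquad r_i=\xi\,(\delta d_i-\ell_i(\lambda)).\tag{5}$$
At least $n+1$ of the $r_i$ vanish, so $\lambda$ lies in a cell $D$ by (G). Up to a constant, $\chi_{\pi,\xi}(x)=\xi(\varphi(x)-\lambda^Tx)$, whose only minimal point is $x_D$.

By Proposition 3.1(i), for any $\varepsilon\ge0$, an interior local minimal point is therefore some $x_D$ with $D$ bounded. Moreover, each vertex active there has $\xi>0$ and $\lambda\in D$.

(i) Choose $\bar\varepsilon$ so that Proposition 3.1(ii) applies at all of the finitely many $x_D$. From $x_D=Gz_D$ and $\varphi(x_D)=c^Tz_D$ we obtain
$$\chi_{\pi,\xi}(x_D)-\psi(x_D)=\sum_i(\sigma_ir_i)^+.$$
So for $0<\varepsilon<\bar\varepsilon$ the vertices active at $x_D$ are those minimizing $\xi$ on
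$$\Pi_D\triangleq\{(\pi,\xi)\mid\xi\ge0,\ \sigma_ir_i\le0\text{ for all }i\}.$$
Under (5), the part of $\Pi_D$ with $\xi>0$ becomes the part with $\delta>0$ of the feasible set of (4), for $R=[p]$ and $t_i=\sigma_id_i$.

Let $x_D$ be an interior local minimal point. An active vertex gives an optimal point of (4) with $\lambda\in D$. By Lemma 4.2 this point is some $(\lambda_K,\delta_K)$, and all indices in $K$ are harmful. Feasibility excludes harmful indices in $J(K)$, so $K$ is trapping.

Conversely, let $K$ be trapping and $\lambda_K\in D$. Then $D\subseteq\Delta_K$ is bounded, and $(-\lambda_K,1)/\delta_K\in V\cap\Pi_D$. Adding the inequalities $\sigma_ir_i\le0$, $i\in K$, with the weights from (3) shows that $\xi\ge1/\delta_K$ on $\Pi_D$, with equality only at this vertex. It is thus the only vertex active at $x_D$, and $x_D$ is a strict local minimal point. By (G) the vertex determines $K$.

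(ii) For $x$ near $x_D$, continuity gives $y_i(x)=(z_D)_i+\sigma_is_i$ with $0\le s_i<1$, and
$$\psi(x)-\psi(x_D)=\sum_i\sigma_id_is_i.$$
A dual solution $\lambda$ at $x$ satisfies $\sigma_i\ell_i(\lambda)\ge0$ for all $i$, with equality if $s_i>0$. So $s_i>0$ implies that $H_i$ meets $\operatorname{cl}D$ and, by general position, defines a facet. This proves sufficiency.

If $H_i$ defines a facet, change only the $i$th coordinate of $z_D$, by $\sigma_is$ with $0<s<1$. Any $\lambda\in H_i\cap\operatorname{cl}D$ shows that the resulting $y$ is optimal for $x=Gy$. Hence local minimality requires $\sigma_id_i>0$. □

In Example 3.2 the trapping set is $K=\{1,4\}$, with $\lambda_K=\frac52$ and $\delta_K=\frac32$. The sufficiency argument in (i) uses only strict inequalities for this $K$, and the slopes of $\psi$ keep their signs under small changes of $(G,c,d)$. Both phantoms in the example therefore survive all such changes.

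## 5 How many traps are phantoms

Fix generic $G$, $c$ and $w$, and let the signs of $d_1,\dots,d_p$ be independent and uniform. Random signs are a standard model in the average-case analysis of linear programs, see [11]. Let $N$ be the number of interior traps and $N_0\le N$ the number of genuine ones. Write $m(D)$ for the number of facets of $D$, and put
$$Q\triangleq2^{-n}\binom{p-1}{n}.$$

The next lemma lets us count by random sampling. This way of counting bases by their violated constraints is due to Clarkson [4]; see also Gärtner and Welzl [8].

**Lemma 5.1** *Let $R\subseteq[p]$. Sending $K$ to the cell of $\mathcal A(R)$ containing $\lambda_K$ is a bijection from the $(n+1)$-sets with $K\subseteq R$ and $J(K)\cap R=\emptyset$ onto the bounded cells of $\mathcal A(R)$.*

**Proof.** The image cell lies in $\Delta_K$, so it is bounded. For a bounded cell $D$ consider (4) with $t=w$. Its feasible points with $\delta\ge0$ form a polytope, which contains points with $\delta>0$. So there is an optimal vertex with $\delta>0$ and $\lambda\in D$. By Lemma 4.2 it is some $(\lambda_K,\delta_K)$, and feasibility means $J(K)\cap R=\emptyset$.

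Any preimage of $D$ gives an optimal point by the same lemma. That point is unique, and the preimage is its active set. □

**Theorem 5.2** *For all generic $G$, $c$ and $w$,*
$$\mathbb EN=\sum_{j=0}^{p-n-1}2^{-(n+1+j)}\binom{p-1-j}{n},\qquad \mathbb EN_0=\sum_{D\text{ bounded}}2^{-m(D)}.\tag{6}$$
*Moreover,*
$$\max\Big\{\frac12,\,1-\frac n{p-1}\Big\}\,Q\le\mathbb EN\le Q,\qquad \mathbb EN_0\le\Big(\frac14+\frac{p}{2(n+1)(p-n+1)}\Big)Q.\tag{7}$$

**Proof.** On any fixed cell, the harmful indices form a uniformly random subset of $[p]$. With Theorem 4.3(ii) this gives $\mathbb EN_0$. It also shows that $K$ is trapping with probability
$$P_K\triangleq2^{-(n+1+|J(K)|)}=\mathbb P\big(K\subseteq R,\ J(K)\cap R=\emptyset\big),$$
where $R$ is a uniformly random subset of $[p]$. The harmful set varies from cell to cell, but in the sum of these probabilities we may use one $R$ for all $K$. Theorem 4.3(i) and Lemma 5.1 yield
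$$\mathbb EN=\sum_KP_K=\mathbb E\binom{|R|-1}{n}.\tag{8}$$
The last binomial coefficient counts the $(n+1)$-subsets of $R$ that contain $\min R$. There are $\binom{p-1-j}{n}$ subsets of $[p]$ of size $n+1$ with least element $j+1$, and each is counted with probability $2^{-(n+1+j)}$. This proves (6).

The quotient $\binom{p-1-j}{n}/\binom{p-1}{n}$ is the probability that a random $n$-subset of $[p-1]$ avoids $j$ given elements. It lies between $1-jn/(p-1)$ and $1$. Summing over $j\ge0$, or keeping only the term $j=0$, gives the bounds on $\mathbb EN$.

For $\mathbb EN_0$ we use a classical edge count. The arrangement has $\binom p{n-1}(p-n)$ bounded edges. An edge of a simplicial cell determines all $n+1$ hyperplanes of that cell, so two simplicial cells share no edge. Their number is therefore at most
$$\frac{\binom p{n-1}(p-n)}{\binom{n+1}2}=\frac{2p}{(n+1)(p-n+1)}\binom{p-1}n.$$
Each contributes $2^{-(n+1)}$ to $\mathbb EN_0$, and every other bounded cell contributes at most $2^{-(n+2)}$. □

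For fixed $n$, these expectations also describe almost all sign patterns.

**Theorem 5.3** *There is a constant $C_n$, depending only on $n$, such that for all generic $G$, $c$ and $w$,*
$$\mathbb E|N-\mathbb EN|\le C_np^{\,n-1/3},\qquad \mathbb E|N_0-\mathbb EN_0|\le2p^{\,n-1/2}.$$
*Consequently, for fixed $n$ and $\eta>0$,*
$$\mathbb P\Big(N>0\ \text{ and }\ \frac{N-N_0}{N}\ge\frac{3n+1}{4n+4}-\eta\Big)\to1\qquad(p\to\infty),$$
*uniformly in $G$, $c$ and $w$. For $n=1$ the share of phantoms converges to $\frac12$ in probability.*

**Proof.** The events that two cells give genuine traps are independent unless some $H_i$ defines a facet of both. Each $H_i$ defines facets of at most $2p^{n-1}$ cells. Hence $\operatorname{Var}N_0\le4p^{2n-1}$.

For $N$, a single sign may affect a large part of the trapping sets, so we condition on the most influential signs. Constants in $O(\cdot)$ depend only on $n$.

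Apply Lemma 5.1 to a random set containing each index independently with probability $\frac14$. This gives $\sum_K(3/4)^{|J(K)|}\le4^{n+1}p^n$. Put $\bar K=K\cup J(K)$ and
$$q_i=\sum_{K:\,i\in\bar K}\sqrt{P_K}.$$
Since $2^{-1/2}<\frac34$, we have $\sum_iq_i=\sum_K|\bar K|\sqrt{P_K}=O(p^n)$. Let $I$ consist of the $s=\lceil p^{2/3}\rceil$ indices with largest $q_i$, so that $q_i=O(p^n/s)$ outside $I$. Let $Z$ be the conditional expectation of $N$ given the signs in $I$.

Given these signs, the events that $K$ and $K'$ are trapping are independent unless $\bar K\cap\bar K'$ contains an index outside $I$. In any case their expected conditional covariance is at most $\sqrt{P_KP_{K'}}$. Thus
$$\mathbb E(N-Z)^2\le\sum_{i\notin I}q_i^2=O(p^{2n}/s).\tag{9}$$

Now fix the signs in $I$. For a cell $U$ of $\mathcal A(I)$, let $I_U\subseteq I$ be the set of indices harmful on $U$. Let $R$ be a uniformly random subset of $[p]\setminus I$. As in (8), the sets $K$ with $\lambda_K\in U$ contribute to $Z$ the expected number of bounded cells of $\mathcal A(R\cup I_U)$ whose point $\lambda_K$ from Lemma 5.1 lies in $U$. These include all bounded cells of $\mathcal A(R)$ contained in $U$.

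At most $sp^{n-1}$ cells of $\mathcal A(R)$ are contained in no $U$. Also, adding an index to $R$ increases $\binom{|R|-1}{n}$ by at most $p^{n-1}$. Summing over $U$ and using (8), we get
$$Z\ge\mathbb E\binom{|R|-1}n-sp^{n-1}\ge\mathbb EN-2sp^{n-1}.$$
Since $\mathbb EZ=\mathbb EN$, it follows that $\mathbb E|Z-\mathbb EN|\le4sp^{n-1}$. Together with (9), this proves the bound for $N$.

The limit statement follows from (7) and Markov's inequality, because $Q$ has order $p^n$. For $n=1$ every bounded cell has two facets, so $\mathbb EN_0=Q/2$. □

## 6 Gaussian followers

Theorem 5.3 holds for every follower in general position. For a random follower the genuine share also tends to zero with the leader's dimension, and we can identify the rate.

**Theorem 6.1** *Let the entries of $G$ and $c$ be independent standard normal variables. Let $d$ be independent of them, with a density invariant under sign changes of the coordinates. There are absolute constants $\kappa,C>0$ such that, for $n\ge2$ and $p\ge2n$,*
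$$\frac{\kappa}{n^2\log n}\ \le\ \frac{\mathbb EN_0}{\mathbb EN}\ \le\ \frac{C(\log n)^{13/2}}{n^2}.$$

By Theorem 5.2, the task is to estimate how many cells of a Gaussian arrangement have few facets. This is done in appendix A.

## 7 Final remarks

In the linear class, phantoms arise from imposing the tolerance as a constraint. By (2), $\psi_t\le\psi+\rho t$ for all $t\ge0$ if $\rho\ge\max_\nu\xi_\nu$. For such $\rho$,
$$\max_{y\in M(x)}\{F(x,y)-\rho(c^Ty-\varphi(x))\}=\psi(x).$$
So this exact penalty, known in essence from [1], creates no phantoms. With the constraint, Proposition 3.1(ii) shows that local optimality is tested only against the dual solutions with the least multiplier $\xi$.

The neighborhood on which a phantom is minimal must shrink as $\varepsilon\searrow0$. Our results count local minimal points, and they do not say how often a particular solver stops at one. Boundary points of $X$ are not counted. We leave open whether, for $p$ large relative to $n$, the genuine share tends to zero with $n$ for all followers in general position.

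## Appendix

### A Proof of Theorem 6.1

The data are almost surely generic. Given $G$, $c$ and $w$, the signs of $d$ are independent and uniform, so Theorem 5.2 applies. Below, $C$ and $\kappa$ denote positive absolute constants that may change from line to line.

The vectors $a_i\triangleq(-g_i,c_i)\in\mathbb R^{n+1}$ are independent standard normal, and $\ell_i(\lambda)=a_i^T(\lambda,1)$. Such a functional takes opposite signs at two vectors forming an angle $\theta$ with probability $\theta/\pi$.

#### A.1 The upper bound

Since $N_0\le N$, we may assume that $n$ is large. Let $R$ be an independent uniformly random subset of $[p]$. By (6), $\mathbb EN_0$ is the expected number of bounded cells whose facet indices all lie in $R$. We assign each bounded cell to its *lowest* vertex, the one with least first coordinate.

Let $\lambda^0$ be the common point of $H_1,\dots,H_n$. Let $\mathcal E$ be the event that $\lambda^0$ is the lowest vertex of a bounded cell whose facet indices greater than $n$ all lie in $R$. By symmetry, (7) and $p\ge2n$,
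$$\mathbb EN_0=2^{-n}\binom pn\mathbb P(\mathcal E)\le4\,\mathbb P(\mathcal E)\,\mathbb EN.\tag{10}$$

Let $\Omega$ be the matrix with rows $a_1^T,\dots,a_n^T$. Its kernel is spanned by the unit vector $v$ in the direction of $(\lambda^0,1)$. Define $h_0\in v^\perp$ by $h_0^T(\lambda,1)=\lambda_1-\lambda^0_1$, and write $h_0=\Omega^T\alpha$. A cell with lowest vertex $\lambda^0$ has $\sigma_i=\operatorname{sign}\alpha_i$ for $i\le n$.

Given $h_1,\dots,h_L\in v^\perp$, call a unit vector $u\in v^\perp$ *free* if
$$\alpha_i\,a_i^Tu\ge0\quad(i\le n),\qquad h_k^Tu=0\quad(1\le k\le L).$$

**Lemma A.1** *Given $\Omega$, let $h_1,\dots,h_L$ be independent standard normal vectors in $v^\perp$. The probability that no free vector exists is at most*
$$\big(\pi^2L(L+1)^2\log^2n+2\big)/n^2.$$

**Proof.** The case $L=0$ is trivial. Given $v$, the law of $(\Omega,h_1,\dots,h_L)$ is invariant under orthogonal maps of $v^\perp$. We may therefore replace $h_0$ by another independent standard normal vector in $v^\perp$.

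Put $W=\Omega\Omega^T$ and $Y=W^{-1}\Omega\,(h_0,\dots,h_L)$, with columns $Y_0=\alpha,Y_1,\dots,Y_L$. Then $h_k^Tu=Y_k^T\Omega u$. By Stiemke's theorem of the alternative, no free vector exists if and only if $\operatorname{span}(Y_1,\dots,Y_L)$ meets the open orthant containing $Y_0$.

We use a symmetry of the matrix $t$ distribution due to Dickey [7]. The Wishart matrix $W$ has density proportional to $e^{-\operatorname{tr}W/2}$. Given $W$, the columns of $Y$ are independent with law $\mathcal N(0,W^{-1})$. Hence the density of $Y$ is proportional to
$$\int_{W\succ0}(\det W)^{(L+1)/2}e^{-\operatorname{tr}(W(I+YY^T))/2}\,dW\ \propto\ \det(I+YY^T)^{-(n+L+2)/2}.$$
This expression is unchanged if we transpose $Y$ and exchange $n$ with $L+1$. So we may generate $Y$ differently. Take a standard normal $(L+1)\times(L+2)$ matrix $\Omega'$, put $W'=\Omega'\Omega'^T$, and draw the *rows* of $Y$ independently from $\mathcal N(0,W'^{-1})$.

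Given $W'$, define $\vartheta\in[0,\pi/2]$ by
$$\sin^2\vartheta=\frac{\operatorname{Var}(Y_{i0}\mid Y_{i1},\dots,Y_{iL})}{\operatorname{Var}(Y_{i0})}=\frac1{W'_{00}\,(W'^{-1})_{00}}.$$
Then $\vartheta$ is the angle between row $0$ of $\Omega'$ and the span of its other $L$ rows. Thus $\sin^2\vartheta$ has the law $\mathrm{Beta}(1,L/2)$, and $\mathbb P(\vartheta\le s)\le Ls^2$.

Now also condition on $Y_1,\dots,Y_L$. Their span meets at most $2\sum_{k<L}\binom{n-1}k\le2n^{L-1}$ open orthants [5]. The entries of $Y_0$ are independent normal variables, so its most likely orthant is that of its conditional mean. Averaged over $Y_1,\dots,Y_L$, this orthant has probability $(1-\vartheta/\pi)^n$. The probability in the lemma is therefore at most
$$Ls^2+2n^{L-1}e^{-ns/\pi}$$
for every $s>0$. Take $s=\pi(L+1)(\log n)/n$. □

Put $m=p-n\ge n$, $\theta=4\pi(\log n)/m<\pi/2$ and $t=2\theta\sqrt{\log n}$. Call an index $k>n$ in $R$ *near* if $|a_k^Tv|\le t$, and *far* otherwise. The number $L$ of near indices is binomial, with mean at most $mt=8\pi(\log n)^{3/2}$.

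Let $h_1,\dots,h_L$ be the projections of the near $a_k$ onto $v^\perp$. Given the set of near indices, $\Omega$ and these projections have the law required in Lemma A.1. Choose a free vector $u$ measurably from them, or any unit vector in $v^\perp$ if none is free. Say that $k$ *cuts* if $a_k$ takes opposite signs at the ends of the arc
$$v\cos s+u\sin s,\qquad0\le s\le\theta.$$

We claim that $\mathcal E$ implies one of the following events:

- $\mathcal E_1$: no free vector exists;
- $\mathcal E_2$: some far index cuts;
- $\mathcal E_3$: no index $k>n$ outside $R$ cuts.

Indeed, suppose that $\mathcal E$ holds with the cell $D$, and that $\mathcal E_1$ and $\mathcal E_2$ fail. Then, almost surely, the whole arc satisfies the homogenized facet inequalities of $D$. Since $D$ is bounded, these describe the cone generated by $\operatorname{cl}D\times\{1\}$. No $a_k$ changes sign on that cone, so $\mathcal E_3$ holds.

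By Lemma A.1 and $\mathbb E[L(L+1)^2]\le C(1+\mathbb EL)^3$,
$$\mathbb P(\mathcal E_1)\le C(\log n)^{13/2}/n^2.$$

For the indices $k>n$ that are not near, the choice of $u$ does not use the projection of $a_k$ onto $v^\perp$. So, given $\Omega$, $R$, $u$ and all the values $a_k^Tv$, the corresponding $a_k^Tu$ are independent standard normal variables.

If a far index cuts, the pair $(a_k^Tv,a_k^Tu)$ has its polar angle in a set of measure $2\theta$ and has radius greater than $t/\theta$. Hence
$$\mathbb P(\mathcal E_2)\le m\,\frac\theta\pi\,e^{-t^2/(2\theta^2)}=\frac{4\log n}{n^2}.$$
Finally, given $\Omega$, $R$ and $(a_k)_{k\in R}$, the indices $k>n$ outside $R$ cut independently with probability $\theta/\pi$. So
$$\mathbb P(\mathcal E_3)=\Big(1-\frac\theta{2\pi}\Big)^m\le n^{-2}.$$
With (10), this proves the upper bound.

#### A.2 The lower bound

We count simplicial cells. Let $K=[n+1]$, and let $\Gamma$ be the matrix with rows $g_i^T$, $i\in K$, with pseudoinverse $\Gamma^\dagger$. Let $\omega$ be a unit vector spanning $\ker\Gamma^T$, with a random sign. Put
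$$\gamma=\omega^Tc_K,\qquad\bar\lambda=\Gamma^\dagger c_K.$$
Then $\gamma$ is standard normal and independent of $(\Gamma,\omega,\bar\lambda)$.

The residual $c_K-\Gamma\lambda$ equals $\gamma\omega$ at $\bar\lambda$. At the vertex $\lambda^i$ of $\Delta_K$ opposite to $H_i$ it equals $\gamma e_i/\omega_i$, where $e_i$ is the $i$th unit vector. Thus
$$\lambda^i-\bar\lambda=-\gamma\,\Gamma^\dagger e_i/\omega_i.$$

A further hyperplane that meets $\Delta_K$ almost surely separates $\bar\lambda$ from some $\lambda^i$. The angle between $(\bar\lambda,1)$ and $(\lambda^i,1)$ is at most $\pi\|\lambda^i-\bar\lambda\|/\|\bar\lambda\|$. So the conditional probability that a further hyperplane meets $\Delta_K$ is at most $|\gamma|T$, where
$$T\triangleq\sum_{i\in K}\frac{\|\Gamma^\dagger e_i\|}{|\omega_i|\,\|\bar\lambda\|}.$$

We show that $T\le Cn\log n$ with probability at least $1/48$, in three steps.

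1. The vector $\omega$ is uniform on the sphere, and each coordinate has density at most $C\sqrt n$. For small $\kappa$, all $|\omega_i|$ exceed $\kappa n^{-3/2}$ with probability at least $\frac34$. Truncation at this level and Markov's inequality give $\sum_i1/|\omega_i|\le Cn^{3/2}\log n$ with probability at least $\frac12$.

2. Given $\omega$, orthogonal invariance in $\omega^\perp$ shows that $\|\Gamma^\dagger e_i\|^2/\|\Gamma^\dagger\|_F^2$ has mean $(1-\omega_i^2)/n$. So, with conditional probability at least $\frac12$,
$$\sum_i\frac{\|\Gamma^\dagger e_i\|}{|\omega_i|}\le\frac{2\|\Gamma^\dagger\|_F}{\sqrt n}\sum_i\frac1{|\omega_i|}.$$

3. Given $\Gamma$, the variable $\|\bar\lambda\|^2$ has mean $\|\Gamma^\dagger\|_F^2$ and second moment at most $3\|\Gamma^\dagger\|_F^4$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $\frac1{12}$.

Independently of these events, $|\gamma|\le1/(2Cpn\log n)$ with probability at least $\kappa/(pn\log n)$. When all of them hold, a union bound shows that $\Delta_K$ is a cell with conditional probability at least $\frac12$. By (6) and (7),
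$$\mathbb EN_0\ \ge\ 2^{-(n+1)}\binom p{n+1}\frac{\kappa}{pn\log n}\ =\ \frac{\kappa\,Q}{2(n+1)n\log n}\ \ge\ \frac{\kappa\,\mathbb EN}{3n^2\log n}.$$
This completes the proof. □
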